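# Penalized Maximum Likelihood for Normal Mixtures: Exact Limits of Consistency under Dependence

Claude

*Autonomous unpublished manuscript*

Running headline: Penalized MLE under dependence

**ABSTRACT.** A mixture of $p\ge2$ distinct univariate normal densities, with $p$ known, is the marginal density of a stationary sequence. It is estimated by maximizing the likelihood for independent data, with a penalty on each standard deviation. For every bounded, continuous, positive penalizing function and every rate of $\beta$-mixing, we give a necessary and sufficient condition for strong consistency on all sequences mixing at that rate, and another for weak consistency. For the inverted gamma penalty the conditions are $\sum\beta(k)/k<\infty$ and $\beta(k)\log k\to0$. The first is also exact for $\alpha$-mixing. On a stationary independence Metropolis sampler with positive proposal density, the inverted gamma estimator is strongly consistent if and only if the target has finite Kullback–Leibler divergence from the proposal. No penalty of the kind considered works for all ergodic sequences, whereas Hathaway's constraint does, provided that the true parameter satisfies it.

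*Key words:* absolute regularity, Metropolis sampler, mixtures of normal distributions, penalized maximum likelihood, strong consistency, strong mixing.

## 1 Introduction

Normal mixtures are often fitted to dependent observations as if they were independent. Lindgren (1978) estimates Markov regime models in this way, and adaptive Monte Carlo methods fit mixtures to the past of a Markov chain. In regular models this practice costs efficiency but not consistency, because the ergodic theorem replaces the law of large numbers. We show that normal mixtures behave differently.

Let $\varphi(x;\mu,\sigma)$ be the normal density, and let

$$h(x;\gamma)=\sum_{j=1}^p\pi_j\varphi(x;\mu_j,\sigma_j).$$

The parameter $\gamma$ ranges over the set $\Gamma$ defined by $\pi_j\ge0$, $\sum\pi_j=1$, $\mu_j\in\mathbb R$ and $\sigma_j>0$. The likelihood is unbounded on $\Gamma$ (Kiefer and Wolfowitz, 1956). Hathaway (1985) restores consistency through the constraint $\min_j\sigma_j\ge c\max_j\sigma_j$.

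Ciuperca, Ridolfi and Idier (2003) keep the whole of $\Gamma$ and maximize

$$f_n(\gamma)=\prod_{i=1}^nh(X_i;\gamma)\prod_{j=1}^pg(\sigma_j).\tag{1}$$

They state strong consistency for independent data, their main assumption being

$$\lim_{\sigma\to0}g(\sigma)/\sigma^k=0\quad\text{for every }k.\tag{2}$$

Their argument calls on independence only through the law of large numbers, which suggests that the result should extend to every ergodic sequence.

Chen, Tan and Zhang (2008) question that argument and give a different proof for their own class of penalties. It counts the observations in short intervals; see also Chen (2017). Tanaka (2009) shows that $g(\sigma)=O(\sigma^p)$ is sufficient. These results all concern independent data.

Alexandrovich (2014) proves consistency of a penalized procedure for Gaussian hidden Markov models. There, each observation has a bounded density given the past, so tight clusters are rare. They are common in Metropolis samplers, where Giordani and Kohn (2010) report that runs of rejections make mixture fits degenerate.

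We determine exactly how much dependence each penalty tolerates. Theorems 4.1 and 4.2 give necessary and sufficient conditions for strong and weak consistency over a class of $\beta$-mixing sequences. The counterexamples have absolutely continuous joint distributions, so they do not rely on ties. It follows that (2) is exactly the condition needed to cover $m$-dependent sequences for all $m$, and that for independent data Tanaka's exponent $p$ can be lowered to 1 and no further. Theorem 4.3 shows that the extension to all ergodic sequences is false for every penalty. Section 5 treats $\alpha$-mixing for a scale of penalties that includes the inverted gamma and the lognormal, and Section 6 treats Metropolis samplers. We know of no earlier necessary condition on the dependence in this problem.

## 2 Penalized Likelihood

We assume throughout that:

1) $g$ is continuous on $(0,\infty)$ and $0<g\le G<\infty$;

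2) $p\ge2$, and the true parameter $\gamma_0$ has positive weights and distinct pairs $(\mu_{0j},\sigma_{0j})$;

3) $X=(X_i)_{i\in\mathbb Z}$ is stationary and ergodic, with marginal density $h_0=h(\cdot;\gamma_0)$.

Put $B=\sup h_0$, and let $C_0$ be the set of relabellings of $\gamma_0$. For a compact neighborhood $U$ of $C_0$, consider the event

$$\sup_{\Gamma\setminus U}f_n<\sup_Uf_n.$$

On this event maximizers exist and all lie in $U$. The estimator is *strongly consistent* if, for each $U$, the event almost surely holds for all large $n$. It is *weakly consistent* if, for each $U$, its probability tends to one. We say that the estimator *collapses below $\eta$* at time $n$ if

$$\sup\{f_n(\gamma):\min_j\sigma_j\ge\eta\}<e^{-n}\sup_\Gamma f_n.$$

The penalty will enter only through the constants implicit in (2),

$$M_k=\sup_{0<\sigma\le1}\frac{g(\sigma)}{\sigma^k}\quad(k\ge0),\qquad \tau_k=\log\frac{M_k}{M_{k-1}}\quad(k\ge1),$$

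with $\tau_k=\infty$ when $M_k=\infty$. As a supremum of nondecreasing affine functions of $k$, $\log M_k$ is nondecreasing and convex. Since $g>0$, we have $k^{-1}\log M_k\to\infty$. Hence $0\le\tau_k\uparrow\infty$, and

$$\kappa(s)=\#\{k\ge1:\tau_k\le s\}$$

is finite. For $u\ge0$ and $k=\kappa(u)$ we have $\int_0^u\kappa(s)\,ds=ku-\log(M_k/M_0)$. Since $g(e^{-u})\le M_ke^{-ku}$, this gives

$$\log g(e^{-u})\le\log G-\int_0^u\kappa(s)\,ds.\tag{3}$$

For $k\ge1$, compare the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ with the product of their laws. The coefficient $\beta(k)$ is the supremum of the absolute difference over all measurable sets. The coefficient $\alpha(k)\le\beta(k)$ is the supremum over product sets. Put $\beta(0)=1$. If $\alpha(k)\to0$, the sequence is ergodic.

A *rate* is a nonincreasing sequence $a$ with $a(0)=1$ and $a(k)\to0$. Let $\mathcal B(a)$ be the class of sequences satisfying 3) with $\beta(k)\le a(k)$ for all $k$. Let $\check a$ be the greatest convex minorant of $a$. With the convention $0\cdot\infty=0$, define

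$$S(g,a)=\sum_{k\ge1}\big(\check a(k-1)-\check a(k)\big)\tau_k=\int_0^\infty\check a(\kappa(s))\,ds,\qquad a^\sharp(k)=\min_{0\le j<k}\frac{a(j)}{k-j}.$$

For $k\ge1$,

$$\tfrac12a(2k)\le\check a(k)\le a(k),\qquad a(k)\le k\,a^\sharp(k)\le2a(\lfloor k/2\rfloor).\tag{4}$$

The first inequality holds because $j\mapsto a(2k)(1-j/(2k))_+$ is a convex minorant of $a$. The others are immediate.

## 3 Preliminary Results

Let $N_n(s)$ be the largest number of the observations $X_1,\dots,X_n$ in an interval of length $e^{-s}$. Define

$$D_n(t)=\int_t^\infty\big(N_n(s)-\kappa(s)\big)_+ds,\qquad V_n=\sup_{s\ge0}\big\{sN_n(s)+\log g(e^{-s})\big\}.$$

The first two lemmas show that consistency holds when $D_n$ is small and fails when $V_n$ is large.

**Lemma 3.1** *(i) Suppose that, for all large $s$ and all $n$,*

$$\big(N_n(s)-\kappa(s)\big)_+\le\sum_{i=1}^nW_i(s),$$

*where $W_i(s)=W(s,X_i,X_{i+1},\dots)\ge0$ is measurable and $\mathrm EW_0(s)$ is integrable at infinity. Then the estimator is strongly consistent.*

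*(ii) If $\lim_{t\to\infty}\limsup_n\mathrm P(D_n(t)>\varepsilon n)=0$ for every $\varepsilon>0$, then it is weakly consistent.*

*Proof.* Fix $U$ and put $H^2(\gamma)=\int(\sqrt{h(x;\gamma)}-\sqrt{h_0(x)})^2dx$. Suppose that $H^2(\gamma_m)\to0$. Along a subsequence, the weights converge and each component converges vaguely to a normal law, a point mass or zero. The limiting mixture is $h_0$, which has mass one and no atoms. Finite normal mixtures are identifiable (Teicher, 1963), so by 2) the subsequence converges to a point of $C_0$. Hence there is $\delta>0$ such that $H^2\ge3\delta$ outside $U$.

Choose $b>0$ with $2\sqrt b\int\sqrt{h_0}\le\delta$. For $t\ge0$ put

$$u_\gamma(x)=\log\big(b+\min(h(x;\gamma),e^t)\big).$$

From $\log y\le2(\sqrt y-1)$ we obtain, for $\gamma\notin U$,

$$\mathrm Eu_\gamma(X_0)-\mathrm E\log h_0(X_0)\le-H^2(\gamma)+2\sqrt b\int\sqrt{h_0}\le-2\delta.$$

Write $\varphi_j$ for the component densities. Then $\min(h,e^t)=\min\big(\sum_j\min(\pi_j\varphi_j,e^t),e^t\big)$, so $u_\gamma$ has total variation at most $2pe^t/b$. The empirical distribution function of an ergodic sequence converges uniformly. Integration by parts and the ergodic theorem therefore give, almost surely,

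$$\limsup_n\ \sup_{\gamma\notin U}\frac1n\sum_{i=1}^n\big(u_\gamma(X_i)-\log h_0(X_i)\big)\le-2\delta.\tag{5}$$

Since $h\le\max_j\varphi_j$, we have $\log h\le u_\gamma+\sum_j(\log\varphi_j-t)_+$. The $j$th term vanishes if $\sigma_j\ge e^{-t}$. Otherwise let $\sigma_j=e^{-u}$. The set $\{\varphi_j>e^s\}$ is an interval of length at most $e^{-s}$, and it is empty for $s\ge u$. By (3),

$$\sum_{i=1}^n(\log\varphi_j(X_i)-t)_++\log g(\sigma_j)\le\int_t^uN_n(s)\,ds+\log G-\int_0^u\kappa(s)\,ds\le D_n(t)+\log G.$$

Thus, for each fixed $t$, almost surely

$$\frac1n\sup_{\gamma\notin U}\log\frac{f_n(\gamma)}{f_n(\gamma_0)}\le-2\delta+\frac{pD_n(t)}n+o(1).$$

This proves (ii). In case (i), the ergodic theorem applied to $\int_t^\infty W_i(s)\,ds$ gives $\limsup_nD_n(t)/n\le\int_t^\infty\mathrm EW_0(s)\,ds$. This is below $\delta/p$ for large $t$. ◊

**Lemma 3.2** *For each $\eta>0$ there is a constant $C_\eta>0$ such that, almost surely for all large $n$, the inequality $V_n\ge C_\eta n$ implies collapse below $\eta$.*

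*Proof.* Given $s\ge0$, let $\mu$ be the midpoint of an interval attaining $N_n(s)$. Give weight $1/2$ to $\varphi(\cdot;\mu,e^{-s})$, and take all other components standard normal. The log density is at least $s-2$ on the interval and at least $-2-x^2/2$ everywhere. Hence

$$\log\sup_\Gamma f_n\ge V_n-2n-\tfrac12\sum_{i=1}^nX_i^2+(p-1)\log g(1).$$

If $\min_j\sigma_j\ge\eta$, then $\log f_n(\gamma)\le n\log(1/\eta)+p\log G$. Take $C_\eta=|\log\eta|+4+\frac12\mathrm EX_0^2$. ◊

The next lemma bounds the excess of a cluster over $k$ points by an additive functional of the sequence. This lets us use the ergodic theorem in place of a union bound over $n$.

**Lemma 3.3** *For each $k\ge0$ there are variables $T_i^k=T^k(X_i,X_{i+1},\dots)\in\{0,1,\dots,\infty\}$ such that, for all integers $l,n\ge1$,*

$$N_n(l)\le k+ne^{-l/2}+\sum_{i=1}^n\mathbf 1\{T^k_i\ge l\},\qquad \mathrm P(T_0^k\ge l)\le\beta(k)+6Be^{-l/2}.\tag{6}$$

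*Proof.* For $k=0$ take $T_i^0=\infty$. For $k\ge1$, say that $i$ is *crowded at level $l$* if, for some $m\ge1$,

$$\#\{j:k\le j\le m,\ |X_{i+j}-X_i|\le e^{-l}\}>me^{-l/2}.$$

Let $T_i^k$ be the supremum of these levels, or $0$ if there are none.

The maximal ergodic inequality states that $\mathrm P(\sup_mm^{-1}\sum_{j=1}^mY_j>\theta)\le\mathrm EY_1/\theta$ for stationary $Y_j\ge0$. Apply it to $Y_j=\mathbf 1\{|X_j-x|\le e^{-l}\}$, with $x$ fixed. It shows that, under the product of the laws of $X_0$ and $(X_j)_{j\ge k}$, crowding at level $l$ has probability at most $2Be^{-l/2}$. Summing over the levels from $l$ on gives at most $6Be^{-l/2}$. Returning to the joint law costs $\beta(k)$.

Now let $I$ be an interval of length $e^{-l}$. Let $i$ be the first index in $[1,n]$ with $X_i\in I$ and $T_i^k<l$. Visits to $I$ before time $i$, or all visits if no such $i$ exists, are counted by the sum in (6). There are at most $k$ visits at times $i,\dots,i+k-1$. There are at most $ne^{-l/2}$ later visits up to time $n$, because $i$ is not crowded at level $l$. ◊

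Our counterexamples use a discrete version of the dead leaves model of Matheron (1968). Long runs are a familiar source of counterexamples for mixing sequences; see Doukhan, Massart and Rio (1994). Overlaying independent runs gives the precise control of $\beta(k)$ needed here.

Take integers $1\le R_1\le R_2\le\cdots$, widths $d_m\in(0,1]$, and probabilities $\lambda_m$ with $\sum\lambda_mR_m<\infty$. A *block of type $m$* is a set of $R_m$ consecutive integers, labelled by $m$. Independently for each block, we do the following.

- Declare it *active* with probability $\lambda_m$.
- Draw one of the cells $[jd_m,(j+1)d_m)$, $j\in\mathbb Z$, according to $h_0$.
- Give each time in the block an independent value from $h_0$ conditioned on that cell.

Order the blocks by type and then by position. Almost surely each time $i$ lies in finitely many active blocks. Let $X_i$ be the value given by the highest of them, or a fresh draw from $h_0$ if there is none. We call $X$ the *block sequence*.

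A block of type $m$ is *visible* if it is active and meets no other active block of type at least $m$. A visible block produces $R_m$ observations in one interval of length $d_m$.

**Lemma 3.4** *(i) The block sequence satisfies 3), has absolutely continuous finite-dimensional distributions, and has*

$$\beta(k)\le2\sum_m\lambda_m(R_m-k)_+\qquad(k\ge1).\tag{7}$$

*(ii) Consider finitely many blocks of types at least $m_0$, whose activation probabilities sum to $\Lambda$. One of them is visible with probability at least $(1-e^{-\Lambda})\big(1-2\sum_{m\ge m_0}\lambda_mR_m\big)$.*

*(iii) Put $v_m=\log\big(g(d_m)/d_m^{R_m}\big)$, and suppose that $v_m/R_m\to\infty$. If $\sum\lambda_mv_m=\infty$, then almost surely, for every $\eta>0$, the estimator collapses below $\eta$ infinitely often. If $\liminf\lambda_mv_m>0$, it is not weakly consistent.*

*Proof.* (i) Stationarity is clear. Given the set of active blocks, each $X_i$ has density $h_0$. Given also the cells, the $X_i$ are independent and have densities.

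Exactly $(R_m-k)_+$ blocks of type $m$ contain both $0$ and $k$. Recompute $(X_i)_{i\ge k}$ after replacing the variables of all such blocks by independent copies. The result has the same law and is independent of $(X_i)_{i\le0}$. It equals the original unless one of these blocks is active in one of its two versions. This proves (7). The bound tends to zero, so $X$ is ergodic.

(ii) Enumerate the family. Some member is active with probability at least $1-e^{-\Lambda}$. Condition on which member is the first active one, and let $m$ be its type. The conditioning does not increase the activation probability of any other block. This member meets at most $R_l+R_m-1\le2R_l$ blocks of each type $l\ge m$. A union bound finishes the proof.

(iii) Fix $\eta$ and put $n_m=\lfloor v_m/C_\eta\rfloor$, which tends to infinity. For large $m$, at least $v_m/(2C_\eta)$ blocks of type $m$ lie in $[1,n_m]$. Let $E_m$ be the event that one of them is visible. On $E_m$ we have $V_{n_m}\ge v_m\ge C_\eta n_m$.

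If $\sum\lambda_mv_m=\infty$, then (ii) gives

$$\mathrm P\Big(\bigcup_{m\ge m_0}E_m\Big)\ge1-2\sum_{m\ge m_0}\lambda_mR_m\longrightarrow1\qquad(m_0\to\infty).$$

So infinitely many $E_m$ occur almost surely. If $\liminf\lambda_mv_m>0$, then (ii) gives $\liminf\mathrm P(E_m)>0$. In both cases apply Lemma 3.2, with $\eta=1,1/2,1/3,\dots$ ◊

## 4 Main results

**Theorem 4.1** *Assume 1) and 2), and let $a$ be a rate.*

*(i) If $S(g,a)<\infty$, the estimator is strongly consistent for every $X\in\mathcal B(a)$.*

*(ii) If $S(g,a)=\infty$, there is $X\in\mathcal B(a)$, with absolutely continuous finite-dimensional distributions, for which the estimator almost surely collapses below every $\eta>0$ infinitely often.*

*Proof.* (i) Let $s\ge1$, $l=\lfloor s\rfloor$ and $k=\kappa(s)$. By the definition of the convex minorant, there are integers $k',k''\ge0$ and $\theta\in[0,1]$, depending only on $(k,l)$, such that

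$$k=\theta k'+(1-\theta)k'',\qquad\theta a(k')+(1-\theta)a(k'')\le\check a(k)+e^{-l/2}.$$

Average the two versions of (6), and use $N_n(s)\le N_n(l)$. The inequality of Lemma 3.1(i) then holds with

$$W_i(s)=e^{-l/2}+\theta\mathbf 1\{T_i^{k'}\ge l\}+(1-\theta)\mathbf 1\{T_i^{k''}\ge l\}.$$

Moreover $\mathrm EW_0(s)\le\check a(\kappa(s))+(6B+2)e^{-l/2}$, which is integrable.

(ii) Suppose first that every $M_k$ is finite. Take

$$R_m=m,\qquad\lambda_m=\tfrac12\big(\check a(m-1)-2\check a(m)+\check a(m+1)\big),$$

and choose $d_m$ so that $v_m\ge\log M_m-1$. Since $2\sum_{m\ge k}\lambda_m=\check a(k-1)-\check a(k)$, exchanging sums gives

$$2\sum_m\lambda_m(m-k)_+=\check a(k),\qquad2\sum_m\lambda_m\log(M_m/M_0)=S(g,a)=\infty.$$

By the first identity and (7), the block sequence is well defined and lies in $\mathcal B(a)$. By the second, $\sum\lambda_mv_m=\infty$. Also $v_m/m\to\infty$, so Lemma 3.4(iii) applies.

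Otherwise let $K\ge1$ be the first index with $M_K=\infty$. Since $S(g,a)=\infty$, we have $a(K-1)>0$. Take $R_m=K$ and $\lambda_m=2^{-m}a(K-1)/(2K)$, and choose $d_m$ with $v_m\ge4^m$. By (7), $\beta(k)\le a(K-1)\mathbf 1\{k<K\}\le a(k)$ for $k\ge1$. Since $\lambda_mv_m\to\infty$, both conclusions of Lemma 3.4(iii) hold. ◊

**Corollary 4.1** *Assume 1) and 2), and let $m\ge0$. The estimator is strongly consistent for all $m$-dependent sequences satisfying 3) if and only if $g(\sigma)=O(\sigma^{m+1})$ as $\sigma\to0$. This holds for every $m$ if and only if (2) holds. For independent data the exact condition is $g(\sigma)=O(\sigma)$.*

*Proof.* Take $a(k)=\mathbf 1\{k\le m\}$. Then $\check a(k)=(1-k/(m+1))_+$, and $S(g,a)=(m+1)^{-1}\log(M_{m+1}/M_0)$. ◊

Weak consistency has a different boundary.

**Theorem 4.2** *Assume 1) and 2), and let $a$ be a rate. If (2) holds, the estimator is weakly consistent for every $X\in\mathcal B(a)$ if and only if*

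$$a^\sharp(k)\log M_k\longrightarrow0.\tag{8}$$

*If (2) fails, the necessary and sufficient condition is $S(g,a)<\infty$.*

*Proof.* Condition (2) says that every $M_k$ is finite. The last assertion is therefore contained in the proof of Theorem 4.1.

Assume (2) and (8), and fix $\varepsilon>0$. Let $K=K_n$ be the first integer with $\log(M_K/M_0)>\varepsilon n$, so that $K_n\to\infty$. We have

$$\int_0^\infty(K-1-\kappa(s))_+\,ds=\log(M_{K-1}/M_0)\le\varepsilon n.$$

Hence, for integer $t\ge1$,

$$D_n(t)\le\varepsilon n+\sum_{l\ge t}\big(N_n(l)-K+1\big)_+.\tag{9}$$

Let $j<K$ attain the minimum in $a^\sharp(K)$. Let $l^*$ be the first integer $l\ge1$ with $e^{-l/2}\le a(j)$, or $\infty$ if $a(j)=0$. Put $Z=\#\{1\le i\le n:T_i^j\ge l^*\}$. By (6), $\mathrm EZ\le(1+6B)n\,a(j)$. Thus

$$\mathrm P(Z\ge K-j)\le(1+6B)n\,a^\sharp(K)\le\frac{1+6B}{\varepsilon}\,a^\sharp(K)\log\frac{M_K}{M_0}\longrightarrow0.$$

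When $Z\le K-j-1$, (6) gives

$$\big(N_n(l)-K+1\big)_+\le ne^{-l/2}+\#\{1\le i\le n:l\le T_i^j<l^*\}.$$

The right side has mean at most $(2+6B)ne^{-l/2}$, because $a(j)<e^{-l/2}$ for $l<l^*$. By (9) and Markov's inequality,

$$\limsup_n\mathrm P(D_n(t)>2\varepsilon n)\le\frac{2+6B}\varepsilon\sum_{l\ge t}e^{-l/2}.$$

Lemma 3.1(ii) now gives weak consistency.

Conversely, suppose that (2) holds and (8) fails. Then $a$ never vanishes, and $ka^\sharp(k)\to0$ by (4). We can therefore choose $c>0$ and $R_1<R_2<\cdots$ such that

$$a^\sharp(R_m)\log M_{R_m}\ge c,\qquad R_{m+1}a^\sharp(R_{m+1})\le2^{-m}a(R_m).$$

Take $\lambda_m=a^\sharp(R_m)/4$, and choose $d_m$ with $v_m\ge\log M_{R_m}-1$. Given $k\ge0$, let $m$ be the first index with $R_m>k$. Then

$$4\sum_l\lambda_l(R_l-k)_+\le a(k)+\sum_{l\ge m}2^{-l}a(R_l)\le2a(k).$$

So the block sequence lies in $\mathcal B(a)$. Since $v_m/R_m\to\infty$ and $\liminf\lambda_mv_m\ge c/4$, Lemma 3.4(iii) applies. ◊

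Letting the penalty depend on $n$ does not remove the need for a mixing rate.

**Theorem 4.3** *Assume 2).*

*(i) Replace $g$ in (1) by functions $g_n$ that satisfy 1) with a common bound $G$, and such that $\log g_n(\sigma)=o(n)$ for each $\sigma>0$. There are a sequence $X$ satisfying 3), with $\beta(k)\to0$, and times $n_m\to\infty$ such that, for every $\eta>0$, the probability of collapse below $\eta$ at time $n_m$ tends to one.*

*(ii) If $\gamma_0$ satisfies Hathaway's constraint for a fixed $c>0$, the constrained maximum likelihood estimator is strongly consistent for every sequence satisfying 3).*

*Proof.* (i) Put $d_m=e^{-m^4}$. Choose increasing integers $R_m$ so large that $n_m=m^3R_m$ satisfies $\log g_{n_m}(d_m)\ge-n_m$. Put $\lambda_m=1/(m^2R_m)$.

The activation probabilities of the blocks of type $m$ in $[1,n_m]$ sum to at least $m-1$. By Lemma 3.4(ii), one of them is visible with probability tending to one. In that case $V_{n_m}\ge m^4R_m-n_m=(m-1)n_m$. The proof of Lemma 3.2 is unchanged, since $\log g_n(1)=o(n)$.

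(ii) Put $d=1/(8pB)$. Any $p$ intervals of length $2d$ have total probability at most $1/4$. Hence, almost surely for large $n$ and for every choice of means, at least half of the observations are farther than $d$ from all the means. With $\sigma=\min_j\sigma_j$, the constraint gives

$$\frac1n\sum_{i=1}^n\log h(X_i;\gamma)\le\log\frac1\sigma-\frac{c^2d^2}{4\sigma^2}.$$

For a sufficiently large fixed $t$, this is below $\mathrm E\log h_0(X_0)-1$ whenever $\sigma\le e^{-t}$. When $\sigma>e^{-t}$ we have $\log h\le u_\gamma$, and (5) applies. ◊

## 5 Generalization to strong mixing

We say that $g$ is of *class $r>0$* if $\log(1/g(\sigma))\asymp|\log\sigma|^{1+1/r}$ as $\sigma\to0$. It is of *class $0$* if $\log\log(1/g(\sigma))\asymp|\log\sigma|$. Here $\asymp$ means that the ratio eventually stays between two positive constants. Lognormal densities are of class 1. The inverted gamma penalty $g(\sigma)\propto\sigma^{-2b_1}e^{-b_2/\sigma^2}$, with $b_1,b_2>0$, is of class 0.

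Put $\omega_r(z)=z^{1+r}$ for $r>0$, and $\omega_0(z)=z\log^+z$. Maximizing $ks+\log g(e^{-s})$ over $s$ gives $\log M_k\asymp\omega_r(k)$. By convexity, $\log(M_k/M_0)\le k\tau_k\le\log(M_{2k}/M_0)$. Therefore

$$\kappa(s)\asymp s^{1/r}\quad(r>0),\qquad\log\kappa(s)\asymp s\quad(r=0).\tag{10}$$

By (4) and a change of variables, $S(g,a)$ is finite if and only if

$$\sum_{k\ge1}k^{r-1}a(k)<\infty.\tag{11}$$

This series also appears in the strong laws for bounded mixing sequences of Berbee (1987) and Rio (1995).

**Theorem 5.1** *Assume 1) and 2), let $g$ be of class $r\ge0$, and let $a$ be a rate. The estimator is strongly consistent for all sequences satisfying 3) with $\alpha(k)\le a(k)$ if and only if (11) holds.*

Lemma 3.3 is no longer available, since crowding is not a product event. We use instead a covariance inequality of Dehling and Philipp (1982). Let $Y$ and $Y'$ be bounded random elements of a separable Hilbert space, which generate $\sigma$-fields with strong mixing coefficient $\alpha$. Then

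$$|\mathrm E\langle Y,Y'\rangle-\langle\mathrm EY,\mathrm EY'\rangle|\le10\,\alpha\,\|Y\|_\infty\|Y'\|_\infty.\tag{12}$$

We apply it to square roots of histograms, whose norms do not depend on the number of cells.

**Lemma 5.1** *Let $s\ge0$, and let $0\le j_0<J$ and $m>3\cdot2^{j_0}$ be integers. There are indicators $\xi_i=\xi(X_i,X_{i+1},\dots)$ such that, for all $n$,*

$$N_n(s)\le2m+2^{2-J}mn+\sum_{i=1}^n\xi_i,\qquad\mathrm E\xi_0\le\frac{60\sum_{j=j_0}^{J-1}\alpha(2^j)+6B\,2^Je^{-s}}{\log\big(m/(3\cdot2^{j_0})\big)}.$$

*Proof.* Partition $\mathbb R$ into the cells $[je^{-s},(j+1)e^{-s})$, and put $L=2^{J-1}$. Let $\xi_i=1$ if at least $m$ of $X_{i+1},\dots,X_{i+L}$ lie in the cell of $X_i$. During $L$ consecutive times, a cell receives at most $m$ observations with $\xi_i=0$. An interval of length $e^{-s}$ meets at most two cells. This proves the first bound.

Let $\nu_c(A)$ count the times $i\in A$ at which $X_i$ lies in the cell $c$, and put $\nu_c=\nu_c([1,2^J])$. Then

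$$\sum_{i=1}^L\xi_i\le\sum_c(\nu_c-m)_+\le\frac{\sum_c\nu_c\log^+\big(\nu_c/(3\cdot2^{j_0})\big)}{\log\big(m/(3\cdot2^{j_0})\big)}.\tag{13}$$

For each $j\le J$, divide $[1,2^J]$ into dyadic intervals of length $2^j$. Fix $c$ and a time $i\in[1,2^J]$ with $X_i\in c$. Let $A$ be the interval of length $2^j$ containing $i$. Let $b_j(i)$ count the visits to $c$ during $A$ and its neighbors. Thus $b_{j_0}(i)\le3\cdot2^{j_0}$ and $b_J(i)=\nu_c$.

Passing from $j$ to $j+1$ adds at most three intervals $A'$ of length $2^j$. They depend only on $A$ and are not adjacent to it. We write $A\to A'$. Since $b_j(i)\ge\nu_c(A)$ and $\log(1+y)\le\sqrt y$,

$$\log\frac{b_{j+1}(i)}{b_j(i)}\le\sum_{A':A\to A'}\sqrt{\frac{\nu_c(A')}{\nu_c(A)}}.$$

Summing over these times $i$ and over $j$ gives

$$\nu_c\log^+\frac{\nu_c}{3\cdot2^{j_0}}\le\sum_{j=j_0}^{J-1}\ \sum_{A\to A',\,|A|=2^j}\sqrt{\nu_c(A)\,\nu_c(A')}.\tag{14}$$

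The vector $(\sqrt{\nu_c(A)})_c$ has $\ell^2$ norm $2^{j/2}$. Since the counts are integers, $\mathrm E\sqrt{\nu_c(A)}\le2^j\mathrm P(X_0\in c)$. Also $\sum_c\mathrm P(X_0\in c)^2\le Be^{-s}$. The intervals $A$ and $A'$ are at distance at least $2^j$, so (12) yields

$$\mathrm E\sum_c\sqrt{\nu_c(A)\,\nu_c(A')}\le10\cdot2^j\alpha(2^j)+4^jBe^{-s}.$$

There are at most $3\cdot2^{J-j}$ pairs at scale $j$. Sum (14) over $c$, take expectations in (13), and divide by $L$. ◊

*Proof of Theorem 5.1.* Necessity follows from Theorem 4.1(ii), because $\alpha\le\beta$. For sufficiency, apply Lemma 5.1 for large $s$, with $J=\lfloor s\rfloor$ and the following choices of $j_0$ and $m$.

If $r>0$, then $\kappa(s)\ge cs^{1/r}$ by (10). Let $j_0$ be the largest integer with $12\cdot2^{j_0}\le cs^{1/r}$, and let $m=6\cdot2^{j_0}$. The inequality $j\ge j_0(s)$ forces $s\le C2^{jr}$. Hence

$$\int^\infty\sum_{j\ge j_0(s)}\alpha(2^j)\,ds\le C\sum_j2^{jr}a(2^j)<\infty.$$

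If $r=0$, then $\kappa(s)\ge e^{cs}$ for some $c\in(0,1/2)$. Let $j_0=\lfloor cs/2\rfloor$ and $m=3\cdot4^{j_0}$. The denominator in Lemma 5.1 is now of order $J$. So $\mathrm E\xi_0\le Ca(2^{j_0})+C(2/e)^s$, which is integrable by (11).

In both cases $2m\le\kappa(s)$ for large $s$, and both $2^{-J}m$ and $2^Je^{-s}$ are integrable. Apply Lemma 3.1(i) with $W_i(s)=2^{2-J}m+\xi_i$. ◊

## 6 Examples

**Example 1.** Table 1 follows from Theorems 4.1 and 4.2, the bounds (4), and the estimates of $M_k$ in Section 5.

Table 1: *Necessary and sufficient conditions for consistency throughout $\mathcal B(a)$.*

| $g(\sigma)$ near $0$ | strong | weak |
|---|---|---|
| $\sigma^b$, $b\ge1$ | $a(\lfloor b\rfloor)=0$ | $a(\lfloor b\rfloor)=0$ |
| class $r>0$ | $\sum k^{r-1}a(k)<\infty$ | $k^ra(k)\to0$ |
| lognormal | $\sum a(k)<\infty$ | $k\,a(k)\to0$ |
| inverted gamma | $\sum a(k)/k<\infty$ | $a(k)\log k\to0$ |

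For geometric mixing the test also fixes the constant. Let $a(k)=e^{-bk}$, and let $g(\sigma)=\sigma^{c\log\log(1/\sigma)}$ near $0$, with $b,c>0$. Then $\log M_k=ce^{k/c-1}$ for large $k$, so $S(g,a)<\infty$ exactly when $bc>1$. All these penalties satisfy (2). Thus (2) does not suffice even under geometric mixing.

**Example 2.** Let $q$ be a positive density and put $\rho=h_0/q$. The independence Metropolis sampler proposes $y$ from $q$, and moves from $x$ to $y$ with probability $\min(1,\rho(y)/\rho(x))$. For this chain the criterion can be decided for each proposal separately.

**Proposition 6.1** *Assume 1) and 2), and let $g$ be of class $r\ge0$. For the stationary sampler, the estimator is strongly consistent if and only if $\int\omega_r(\rho)\,q<\infty$.*

*Proof.* The acceptance probability at $x$ is $A(x)=\int\min\big(q(y),h_0(y)/\rho(x)\big)\,dy$. With $c=\int\min(q,h_0)>0$,

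$$c\min(1,1/\rho)\le A\le\min(1,1/\rho).\tag{15}$$

We use the monotone coupling of Corcoran and Tweedie (2002). Start a second chain from an independent draw from $h_0$, and use the same proposals and uniform variables for both chains. The chain with the larger initial value of $\rho$ keeps the larger value until it accepts. At that time both accept, and they coalesce. Hence

$$\beta(k)\le2\mathrm E(1-A(X_0))^k\longrightarrow0.$$

It follows that $\sum k^{r-1}\beta(k)$ is at most $C\,\mathrm EA(X_0)^{-r}$ if $r>0$, and at most $2\mathrm E\log(1/A(X_0))$ if $r=0$. By (15), these bounds are finite when $\int\omega_r(\rho)q<\infty$. Theorem 4.1 then gives strong consistency.

Now suppose that the integral is infinite. Let $Y_m$ be the $m$th state accepted after time $0$. Let $R_m$ be the length of the stay there, and $n_m$ the last time of that stay. By the ergodic theorem, $n_m/m\to1/\mathrm EA(X_0)$.

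Given the previous states and stays, with $Y_{m-1}=x$, the density of $Y_m$ is

$$\frac{\min(q,h_0/\rho(x))}{A(x)}\ge\min(q,h_0).$$

Given also $Y_m$, the stay is geometric with parameter at most $1/\rho(Y_m)$. It therefore exceeds $\rho(Y_m)/2$ with probability at least $1/2$. So, for any $C>0$, the probability of $\omega_r(R_m)\ge Cm$ given the previous states and stays is at least

$$\tfrac12\int q\,\mathbf 1\{\rho\ge1,\ \omega_r(\rho/2)\ge Cm\}.$$

These numbers have an infinite sum over $m$. Lévy's conditional Borel–Cantelli lemma gives $\limsup\omega_r(R_m)/m=\infty$ almost surely. Since $V_{n_m}\ge\log M_{R_m}$ and $\log M_k\asymp\omega_r(k)$, we obtain $\limsup V_n/n=\infty$. Lemma 3.2 completes the proof. ◊

For the inverted gamma penalty the condition is $\int h_0\log(h_0/q)<\infty$, which every normal proposal satisfies. For the lognormal penalty it is $\int h_0^2/q<\infty$. With a normal proposal, the lognormal estimator is therefore strongly consistent exactly when the proposal variance exceeds $\frac12\max_j\sigma_{0j}^2$. Both penalties meet all the assumptions of Ciuperca *et al.* (2003).

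## 7 Concluding remarks

For independent data, all penalties satisfying 1) and (2) give consistency. Under dependence they separate, and the growth of $M_k$ determines how slowly the data may mix. The inverted gamma penalty tolerates logarithmic rates. By Theorem 4.3, however, it cannot match Hathaway's constraint on all ergodic sequences. The same theorem shows that no argument using only stationarity and the ergodic theorem can prove consistency of the penalized estimator.

Our results concern global maximizers and a correctly specified number of components. Under $\alpha$-mixing we have obtained the exact condition only for strong consistency and for penalties of class $r\ge0$. We do not know whether the test $S(g,a)<\infty$ remains sufficient under $\alpha$-mixing for every $g$.
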